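# Descent to local solutions of non-Lipschitz minimization: polynomial time for $l_2$–$l_p$, NP-hard for $S_2$–$S_p$ over the positive semidefinite cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Least squares with an $l_p$ or Schatten $p$-quasi norm penalty ($0<p<1$) is NP-hard to solve globally, so algorithms aim at a local solution that improves on their starting point. We determine the complexity of this task for fixed rational $p$ and rational data. We first show that, for every linear operator, each face of the positive semidefinite cone has at most one local minimizer in its relative interior. For the vector problem we give an algorithm that runs in time polynomial in the input length and $\log(1/\varepsilon)$. It returns a point within $\varepsilon$ of an exact local minimizer whose value is at most the initial value plus $\varepsilon$. For step sizes $\mu<\|A\|^{-2}$, a number of restarts bounded in terms of the data, independently of $\varepsilon$, makes this minimizer an exact fixed point of the $p$-thresholding operator. Over the positive semidefinite cone the method approximates a local minimizer relative to a face in polynomial time, whereas locating any nonzero local minimizer over the whole cone is NP-hard.

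**Keywords** $S_2$–$S_p$ minimization · Positive semidefinite cone · Local solution · Fixed point · Polynomial time

## 1 Introduction

This paper concerns the problem

$$\min_{X\in\mathbb S^n}\ f(X):=\|\mathcal A(X)-B\|_F^2+\nu\operatorname{tr}X^p\quad\text{s.t.}\quad X\succeq0,\tag{1.1}$$

where $\mathcal A$ is linear, $\nu>0$ and $0<p<1$. Its diagonal case is

$$\min_{x\in\mathbb R^n}\ f(x):=|Ax-b|^2+\nu\sum_i x_i^p\quad\text{s.t.}\quad x\ge0.\tag{1.2}$$

We also treat the composite model

$$\min_{x\in\mathbb R^n}\ f(x):=|Ax-b|^2+\nu\sum_{j=1}^{\ell}|r_j(x)|^p,\qquad r(x)=Dx-\beta,\tag{1.3}$$

always assuming $\ker A\cap\ker D=\{0\}$. Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will be the operator norm. These models are used in sparse recovery, image restoration, matrix completion and network localization [9,10,17].

Global minimization is strongly NP-hard already for vectors [7]. At the other extreme, zero is always a local minimizer of (1.1) and (1.2). The meaningful local task is therefore the following.

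**Descent problem.** *Given the data, a feasible point $x^0$ and $\varepsilon\in(0,1)$, compute a point within distance $\varepsilon$ of a local minimizer $x^*$ with $f(x^*)\le f(x^0)+\varepsilon$.*

In all complexity statements $p$ is a fixed rational number and the input is rational. "Polynomial" means polynomial in the binary length of the input and in $\log(1/\varepsilon)$, on a Turing machine.

Chen, Xiu and Peng [10] proved that global solutions of (1.1) are fixed points of a $p$-thresholding operator. They asked which fixed points are global and proposed to base an algorithm on the fixed point equation. Their starting point is that the scalar problem has at most one positive local minimizer. For the identity operator on rectangular matrices, the minimizers are described in [6,18]. For general operators, Bian, Chen and Ye [3] and Haeser, Liu and Ye [14] reach scaled $\varepsilon$-stationary points of vector problems in $O(\varepsilon^{-2})$ or $O(\varepsilon^{-3/2})$ iterations. Chen, Toint and Wang [8] need $O(\varepsilon^{-(k+1)/k})$ evaluations with Taylor models of odd degree $k$. Ji et al. [17] give a bound polynomial in $1/\varepsilon$ for a semidefinite model.

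These bounds are exponential in the number of digits, and an approximate stationary point need not be near a local minimizer. The linear rates in [16,22] are local. Ge, Jiang and Ye [12] find local minimizers of $\sum x_i^p$ on $\{x\ge0:Ax=b\}$ in polynomial time, but that objective is concave and its local minimizers are the vertices. For general smooth functions on a box, even approximate stationarity is CLS-complete [11]. To our knowledge, no polynomial algorithm was known for the descent problem.

In this paper we prove the following.

- The scalar uniqueness result of [10] holds in every dimension and for every operator: a local minimizer is determined by its range (Theorem 3.3).
- The descent problem for (1.2) and (1.3) is solvable in polynomial time, with no assumption on conditioning or restricted isometry (Theorem 3.4). For $\mu<\|A\|^{-2}$, a data-dependent number of restarts also enforces the fixed point equation of (1.2) (Theorem 3.5).
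- For (1.1), descent is polynomial if minimality is required only within a face (Theorem 3.6), and NP-hard if it is required over the cone (Theorem 3.7).

The mechanism is that, within a face, the second derivative of $f$ along any line is concave. We run a cutting plane method as if $f$ were convex. If a cut proves invalid, it identifies a line that leads to a smaller face at no greater value. This can happen only linearly many times.

Several ingredients have precedents. The signs of higher derivatives of $x^p$ are used in [8,16], and [16] proves that vector local minimizers have a positive definite Hessian on their support. Ahmadi and Zhang [1] exploit the convexity of the region where a cubic polynomial has a positive semidefinite Hessian. Running a convex method until it exhibits nonconvexity is an idea from [5,15], where the bounds are polynomial in $1/\varepsilon$. A line search toward the centre of a localization set appears in [4]. Our hardness proof adapts a construction from [2].

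Section 2 contains the lemmas and the algorithm for one face. Section 3 proves the main results, and Sect. 4 concludes.

## 2 Some Lemmas

On one face, or for one sign pattern of $r(x)$, each of our problems has the form

$$F(x)=q(x)+\nu\Phi(M(x)),\qquad x\in\Omega:=\{x\in\mathbb R^d:M(x)\succeq0\},\tag{2.1}$$

where $q$ is quadratic, $M:\mathbb R^d\to\mathbb S^n$ is affine and $\Phi(X):=\operatorname{tr}X^p$. We begin with the derivatives of $\Phi$.

**Lemma 2.1** *Let $H\in\mathbb S^n$.*

(i) *If $X\succeq\lambda I\succ0$ and $k\in\{1,2,3\}$, then $|\nabla^k\Phi(X)[H,\dots,H]|\le n\lambda^{p-k}\|H\|^k$.*

(ii) *The function $X\mapsto\nabla^2\Phi(X)[H,H]$ is concave on $\{X\succ0\}$. If $H\ne0$, it is strictly concave along lines with direction $H$.*

*In particular, $g(t)=F(x+tv)$ has a concave second derivative on the interval where $M(x+tv)\succ0$.*

*Proof* Put $G_s=(X+sI)^{-1}$ and $d\omega(s)=p\pi^{-1}\sin(\pi p)\,s^{p-1}ds$ on $(0,\infty)$. Since $p\lambda^{p-1}=\int(\lambda+s)^{-1}d\omega(s)$, we have $\nabla\Phi(X)[H]=\int\operatorname{tr}(G_sH)\,d\omega(s)$. Differentiation gives

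$$\nabla^k\Phi(X)[H,\dots,H]=(-1)^{k-1}(k-1)!\int\operatorname{tr}\big((G_sH)^k\big)\,d\omega(s).\tag{2.2}$$

The trace has absolute value at most $n\|H\|^k(\lambda+s)^{-k}$. Comparison with the scalar case of (2.2) proves (i).

For $E\in\mathbb S^n$ write $\tilde H=G_s^{1/2}HG_s^{1/2}$ and $\tilde E=G_s^{1/2}EG_s^{1/2}$. Then

$$(X+tE+sI)^{-1}=G_s^{1/2}\big(I-t\tilde E+t^2\tilde E^2-\cdots\big)G_s^{1/2}.$$

Hence the second derivative of $\operatorname{tr}((G_sH)^2)$ in the direction $E$ is

$$4\operatorname{tr}(\tilde E^2\tilde H^2)+2\operatorname{tr}\big((\tilde E\tilde H)^2\big)\ge2\|\tilde E\tilde H\|_F^2,$$

by the Cauchy–Schwarz inequality. This is nonnegative, and it is positive when $E=H\ne0$. Now (ii) follows from (2.2) with $k=2$. □

The next lemma gives two situations in which one end of a line is a good point to move to.

**Lemma 2.2** *Let $a\le0\le b$, and let $g\in C^2[a,b]$ have a concave second derivative.*

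(i) *With $\tau=\max\{-a,b\}$,*
$$\min\{g(a),g(b)\}\le g(0)+|g'(0)|\tau+\tfrac12\max\{g''(0),0\}\tau^2.$$

(ii) *If $b\ge1$, $g'(0)>0$ and $g(1)<g(0)$, then $\min\{g(a),g(b)\}\le g(0)$.*

*Proof* By concavity, $g''\le g''(0)$ holds throughout $[a,0]$ or throughout $[0,b]$. Taylor's formula on that interval gives (i).

For (ii), suppose that $g(a)>g(0)$ and $g(b)>g(0)$. Since $g'(0)>0$, the minimum of $g$ on $[a,0]$ is attained at an interior point $t_1$. Since $g(1)<g(0)$, its minimum on $[0,b]$ is attained at an interior point $t_2$. At both points $g'=0$ and $g''\ge0$. By concavity $g''\ge0$ on $[t_1,t_2]$, so $g'$ vanishes on this interval. This contradicts $g'(0)>0$. □

We use the finite precision ellipsoid method in the following form.

**Lemma 2.3** *Given $d$ and rational $0<\rho<R$, there is an algorithm that proposes rational points $z_k\in\mathbb R^d$ with $|z_k|\le2R$ and receives, after each proposal, an arbitrary nonzero rational vector $c_k$. It stops after $T$ steps, and the set*

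$$\{y:\ |y|\le2R,\ \langle c_k,y-z_k\rangle\le0\ \text{ for }k=1,\dots,T\}\tag{2.3}$$

*then contains no ball of radius $\rho$. The number $T$ and the lengths of the $z_k$ are polynomial in $d$ and the lengths of $R,\rho$. The running time is polynomial in these quantities and the lengths of the $c_k$.*

*Proof* Run the central-cut ellipsoid method of [13, Theorem 3.2.1], answering any centre $z$ with $|z|>2R$ by the cut with normal $z$. Every cut is valid for (2.3). The method therefore encloses (2.3) in an ellipsoid whose volume is below a prescribed bound, which we take to be $(\rho/d)^d$. □

For the hardness result we need a quadratic form of the kind used in [2].

**Lemma 2.4** *Let $\mathcal G$ be a graph on $N$ vertices, with adjacency matrix $A_{\mathcal G}$ and independence number $\alpha$. For an integer $2\le k\le N$ put*

$$W=(2k-1)(I+A_{\mathcal G})-2\,\mathbf 1\mathbf 1^T.$$

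(i) *If $\alpha<k$, then $y^TWy>0$ for every nonzero $y\ge0$.*

(ii) *If $\alpha\ge k$, then $y^TWy$ has no local minimizer on $\mathbb R^N_+$.*

*Proof* The Motzkin–Straus theorem [20] gives $y^T(I+A_{\mathcal G})y\ge(\mathbf 1^Ty)^2/\alpha$ for $y\ge0$. This proves (i).

For (ii), the form equals $-k$ at the indicator of an independent set of size $k$, so zero is not a local minimizer. Let $y$ be a local minimizer with support $J\ne\emptyset$. Then $(Wy)_J=0$ and $W_{JJ}\succeq0$.

If $i,j\in J$ are adjacent, then $(e_i-e_j)^TW(e_i-e_j)=0$, so $W_{JJ}(e_i-e_j)=0$. Thus $i$ and $j$ have the same closed neighbourhood in $J$. It follows that $J$ induces a disjoint union of cliques, say $m$ of them. For each clique $C$, the equation $(Wy)_J=0$ gives $(2k-1)\sum_{i\in C}y_i=2\,\mathbf 1^Ty$. Summing over the cliques yields $2k-1=2m$, which is impossible. □

Lemmas 2.1–2.3 give the basic algorithm. It either finds a local minimizer of (2.1) or comes close to the boundary.

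**Proposition 2.5** *Let the data of (2.1), a point $x^0\in\Omega$, and numbers $\delta,\varepsilon\in(0,1)$ and $R\ge1$ be given, all rational. Assume that*

$$x\in\Omega,\quad F(x)\le F(x^0)+1\quad\Longrightarrow\quad|x|\le R.\tag{2.4}$$

*In polynomial time one can compute a rational $\hat x\in\Omega$ and correctly assert one of the following.*

(a) *$\lambda_{\min}(M(\hat x))\le\delta$ and $F(\hat x)\le F(x^0)+\varepsilon$.*

(b) *Some $x^*$ with $|\hat x-x^*|\le\varepsilon$ satisfies $M(x^*)\succ0$, $\nabla F(x^*)=0$, $\nabla^2F(x^*)\succ0$ and $F(x^*)\le F(x^0)+\varepsilon$.*

*Proof* Define the convex sets

$$\Omega_0=\{x:|x|<2R,\ M(x)\succ\delta I\},\qquad \Omega_1=\{x:|x|\le3R,\ M(x)\succeq\tfrac\delta2I\}.$$

Membership of rational points can be tested exactly. By Lemma 2.1(i), we can compute an integer $K\ge100R/\varepsilon$ of polynomial length with two properties:

- every point within $1/K$ of $\Omega_0$ lies in $\Omega_1$;
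- the first three derivatives of $F$ have norm at most $K$ on $\Omega_1$.

Put $\zeta=K^{-80}$. Fix a deterministic rational approximation $\tilde F$ with $|\tilde F-F|\le\zeta$ at rational points of $\Omega_1$. It is computed in polynomial time by approximating the eigenvalues of $M(x)$. On $\Omega_0$, finite differences at higher precision give $\nabla F$ and $\nabla^2F$ with error at most $\zeta$ in norm.

For rational $x\in\Omega_1$ and $v\ne0$, an *exit point* of the ray $x+\mathbb R_+v$ is a rational point of that ray in $\Omega_1\setminus\Omega_0$. If $x\notin\Omega_0$, we take $x$ itself. Otherwise bisection finds two points of the ray within $1/K$ of each other, the first in $\Omega_0$ and the second outside it, and we take the second.

By (2.4), any point of $\Omega\setminus\Omega_0$ with value at most $F(x^0)+\varepsilon$ satisfies (a). In particular we may assume $x_0:=x^0\in\Omega_0$.

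*Step 1: the cuts.* Run Lemma 2.3 with $\rho=K^{-28}$. Given $z_k$, put $u=z_k-x_{k-1}$, $h=K^{-40}$ and

$$w_j=x_{k-1}+jhu,\qquad j=0,1,\dots,K^{40}.$$

Call $j$ *good* if $w_j\in\Omega_1$ and $\tilde F(w_j)\le\tilde F(x_{k-1})$. The index $0$ is good. If the last index is good, set $x_k=z_k$. Otherwise find by bisection a good $j$ such that $j+1$ is not good, and set $x_k=w_j$.

The values $\tilde F(x_k)$ do not increase. Hence

$$F(x_k)\le F(x_i)+2\zeta\quad(0\le i\le k),\qquad |x_k|\le R.\tag{2.5}$$

If $x_k\notin\Omega_0$, stop with (a). Otherwise compute $c_k$ with $|c_k-\nabla F(x_k)|\le\zeta$. If $|c_k|\le K^{-7}$, go to Step 3. If not, return $c_k$ to the ellipsoid method.

Whenever a cut is returned, we have

$$\langle\nabla F(x_k),z_k-x_k\rangle\ge-K^{-37}.\tag{2.6}$$

This is clear if $x_k=z_k$. Otherwise $|u|\le3R\le K$, so $w_{j+1}$ is within $1/K$ of $x_k$ and lies in $\Omega_1$. Since $j+1$ is not good, $\tilde F(w_{j+1})>\tilde F(x_k)$. Therefore

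$$-2\zeta\le F(w_{j+1})-F(x_k)\le h\langle\nabla F(x_k),u\rangle+\tfrac12K^3h^2.$$

This gives $\langle\nabla F(x_k),u\rangle\ge-K^{-37}$. Since $z_k-x_k=(1-jh)u$, (2.6) follows.

*Step 2: an invalid cut.* Suppose all $T$ cuts have been made, so that $K^{-7}<|c_k|\le2K$ for every $k$. Put

$$y=x_T-K^{-3}c_T,\qquad y_k=y+K^{-20}c_k\quad(1\le k\le T).$$

These points are within $1/K$ of $x_T$, so they lie in $\Omega_1$. Taylor's formula gives $F(y)\le F(x_T)-\frac12K^{-3}|c_T|^2$. Together with (2.5), this yields

$$F(y_k)\le F(x_T)-\tfrac12K^{-17}+2K^{-18}<F(x_k)\qquad(1\le k\le T).\tag{2.7}$$

The ball of radius $\rho$ about $y$ lies in $\{|x|\le2R\}$ but is not contained in (2.3). So some $k$ satisfies $\langle c_k,y-z_k\rangle>-\rho|c_k|$. For this $k$,

$$\langle c_k,y_k-z_k\rangle>|c_k|\big(K^{-20}|c_k|-\rho\big)\ge\tfrac12K^{-34}.$$

Using (2.6) and $|y_k-z_k|\le4R$, we obtain

$$\langle\nabla F(x_k),y_k-x_k\rangle\ge\tfrac12K^{-34}-4R\zeta-K^{-37}>0.\tag{2.8}$$

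Take exit points of the ray from $x_k$ in the direction $x_k-y_k$ and of the ray from $y_k$ in the direction $y_k-x_k$. By (2.7), (2.8) and Lemma 2.1, Lemma 2.2(ii) applies to $g(t)=F(x_k+t(y_k-x_k))$ between these two points. One of them therefore has value at most $F(x_k)$.

The algorithm computes both exit points for every $k$ and returns the one with least $\tilde F$. Its value is at most $F(x^0)+4\zeta$, so (a) holds.

*Step 3: a small gradient.* Here $x=x_k\in\Omega_0$ and $|\nabla F(x)|\le2K^{-7}$. Let $\hat H$ be a symmetric rational approximation of $\nabla^2F(x)$ with error at most $\zeta$. Symmetric Gaussian elimination either confirms $\hat H\succeq2K^{-2}I$ or gives a rational $v$ with $v^T\hat Hv<2K^{-2}|v|^2$.

In the first case, $\nabla^2F\succeq\frac12K^{-2}I$ on the ball of radius $K^{-4}$ about $x$. On the boundary of this ball,

$$F\ge F(x)-2K^{-11}+\tfrac14K^{-10}>F(x).$$

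The minimizer $x^*$ of $F$ on the ball is thus interior, and (b) holds with $\hat x=x$.

In the second case, $\nabla^2F(x)[v,v]\le3K^{-2}|v|^2$. Take exit points from $x$ in the directions $\pm v$. Both are within $4R$ of $x$. By Lemma 2.2(i), one of them has value at most

$$F(x)+8RK^{-7}+24R^2K^{-2}\le F(x)+\varepsilon/2.$$

The exit point with the smaller $\tilde F$ satisfies (a).

Finally, there are polynomially many bisections, each with polynomially many steps. Passing from $x_{k-1}$ to $x_k$ multiplies a common denominator by at most $K^{40}$ times that of $z_k$. All numbers therefore have polynomial length. □

## 3 Main results

We first describe the local minimizers face by face. We then solve the descent problem for vectors and apply it to fixed points. The semidefinite case comes last.

**Definition 3.1** (Face minimizer) For a subspace $S\subseteq\mathbb R^n$, let $\mathcal F_S=\{X\succeq0:\operatorname{range}X\subseteq S\}$. A matrix with range $S$ is a *face minimizer* if it is a local minimizer of $f$ on $\mathcal F_S$.

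**Definition 3.2** (Fixed point) For $\mu>0$, a matrix $X\succeq0$ is a *fixed point of the $p$-thresholding operator* if

$$X\in\operatorname*{argmin}_{Y\succeq0}\ \|Y-X-\mu\mathcal A^*(B-\mathcal A(X))\|_F^2+\nu\mu\operatorname{tr}Y^p.$$

For (1.2), the same definition is used with nonnegative vectors.

This is equation (3.7) of [10]. As in that paper, put

$$L=(\nu\mu(1-p))^{1/(2-p)},\qquad t^*=\frac{2-p}{2(1-p)}L.$$

By [10, Proposition 2.4], zero minimizes $(u-z)^2+\nu\mu u^p$ on $u\ge0$ exactly when $z\le t^*$. A positive $u$ minimizes it exactly when $u$ is stationary and $u\ge L$.

**Theorem 3.3** *Let $\mathcal A$, $B$, $\nu>0$ and $p\in(0,1)$ be arbitrary. For a subspace $S\ne\{0\}$, let $\mathcal C_S$ be the set of $X\succeq0$ with range $S$ at which the Hessian of $f|_{\mathcal F_S}$ is positive semidefinite.*

(i) *The set $\mathcal C_S$ is convex, and $f$ is strictly convex on it.*

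(ii) *There is at most one face minimizer with range $S$. If it exists, it is the unique solution of the convex program $\min\{f(X):X\in\mathcal C_S\}$, and its Hessian on the face is positive definite.*

*In particular, distinct local minimizers of (1.1) have distinct ranges, and distinct local minimizers of (1.2) have distinct supports.*

*Proof* An orthonormal basis of $S$ identifies $\mathcal F_S$ with a positive semidefinite cone of smaller order and preserves the form of $f$. So we may assume $S=\mathbb R^n$.

By Lemma 2.1(ii), $\mathcal C_S$ is an intersection of superlevel sets of concave functions, and hence is convex. For distinct $X,Y\in\mathcal C_S$, let $g(t)=f(X+t(Y-X))$. Its second derivative is strictly concave and is nonnegative at $0$ and $1$. Thus $g''>0$ on $(0,1)$, which proves (i).

A face minimizer $X$ is stationary and belongs to $\mathcal C_S$. By (i), it is the unique minimizer of $f$ on $\mathcal C_S$. Suppose $g(t)=f(X+tH)$ has $g''(0)=0$ for some $H\ne0$. Strict concavity makes $g''$ negative on one side of $0$. Since $g'(0)=0$, this contradicts local minimality.

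The same argument applies to diagonal matrices. □

*Remark 3.1* Among all fixed points with a given range, at most one can therefore be a global solution. For a small example, let $\mathcal A(X)=X$, $B=7I$, $\nu=24$, $p=1/2$ and $\mu=1/20$. The function $(x-7)^2+24\sqrt x$ has a local maximum at $1$ and local minima at $0$ and $4$, and $L<1$. Every matrix with spectrum in $\{1,4\}$ is a fixed point of full rank, but only $4I$ among them is a local minimizer. Moreover, $4P$ is a local minimizer for every orthogonal projection $P$. So every face can carry one.

We now come to the main theorem.

**Theorem 3.4** *For fixed rational $p\in(0,1)$, the descent problem for (1.3) is solvable in polynomial time. The approximated local minimizer $x^*$ is strict, and the set $\{j:r_j(x^*)=0\}$ is computed exactly. Each nonzero $r_j(x^*)$ has the sign of $r_j(x^0)$. In particular, the descent problem for (1.2) is solvable in polynomial time.*

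*Proof* After changing the signs of some $r_j$, assume $r(x^0)\ge0$. For $Z\subseteq\{1,\dots,\ell\}$ put

$$V_Z=\{x:r_j(x)=0\ \ (j\in Z)\},\qquad P_Z=\{x\in V_Z:r(x)\ge0\}.$$

On the set $\{f\le f(x^0)+2\}$ both $|Ax|$ and $|Dx|$ are bounded. Since $\ker A\cap\ker D=\{0\}$, this set lies in a ball about the origin whose radius $R_0$ has polynomial length. On the ball of radius $R_0+1$, the function $f$ is Hölder continuous with exponent $p$ and a constant of polynomial length.

We use the standard error bound for rational linear systems [21, Chap. 10]. It gives a computable integer $\Gamma$ of polynomial length, valid for every $Z$, with the following property. If $x$ violates each constraint of $P_Z$ by at most $\theta\le1/\Gamma$, then $P_Z$ is nonempty and contains a point within $\Gamma\theta$ of $x$.

Put $\varepsilon'=\varepsilon/(2\ell+2)$. Choose $\delta>0$ of polynomial length so that $3n\Gamma\delta\le1$, and so that a move of length $3n\Gamma\delta$ in the larger ball changes $f$ by at most $\varepsilon'$.

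Starting from $x=x^0$, repeat the following round with $Z=\{j:r_j(x)=0\}$.

1. If $V_Z$ is a point, stop with $x^*=x$. If $Z$ contains every index, then $f$ is a strictly convex quadratic on $V_Z$, and we stop with its exact minimizer.
2. Otherwise parametrize $V_Z$ by an injective rational affine map with Lipschitz constant at most one, computed from $D$, $\beta$ and $Z$. Then $f|_{P_Z}$ has the form (2.1) with $M=\operatorname{Diag}(r_j:j\notin Z)$, and (2.4) holds with an $R$ of polynomial length. Apply Proposition 2.5 from $x$ with tolerances $\delta$ and $\varepsilon'$. In case (b), stop.
3. In case (a), some $j\notin Z$ has $0\le r_j(\hat x)\le\delta$. Round $\hat x$ to a fixed grid so fine that $\hat x$ and each residual move by at most $\delta$. The rounded point violates the constraints of $P_{Z\cup\{j\}}$ by at most $2\delta$. By linear programming, find a nearest point of $P_{Z\cup\{j\}}$ in the maximum norm, and take it as the new $x$.

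The new point is within $3n\Gamma\delta$ of $\hat x$, so a round raises $f$ by at most $2\varepsilon'$. Each nonfinal round enlarges $Z$. There are thus at most $\ell+1$ rounds, and the total increase is at most $\varepsilon$. This also justifies the use of $R_0$ in every round. Because of the rounding, one polynomial bounds the lengths of all starting points. The running time is therefore polynomial.

At termination, $x^*$ is a strict local minimizer of $f$ on $V_Z$, and $r_j(x^*)>0$ for $j\notin Z$. It remains to consider nearby points $x\notin V_Z$. Let $\bar x$ be the orthogonal projection of $x$ onto $V_Z$, and let $\theta=\max_{j\in Z}|r_j(x)|>0$. Then $|x-\bar x|=O(\theta)$. The quadratic term and the terms with $j\notin Z$ are Lipschitz near $x^*$. Hence, for some constant $C$ and all such $x$ close enough to $x^*$,

$$f(x)\ge f(\bar x)-C\theta+\nu\theta^p>f(\bar x)\ge f(x^*).$$

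So $x^*$ is a strict local minimizer on $\mathbb R^n$.

For (1.2), take $D=I$ and $\beta=0$. Both $x^*$ and its computed approximation are then nonnegative. □

Restarting this algorithm enforces the necessary condition for global optimality found in [10].

**Theorem 3.5** *Consider (1.2), with optimal value $f_{\min}$, and let $a_i$ be the columns of $A$. Let $\mu>0$ be rational with $\eta:=1-\mu\max_i|a_i|^2>0$, which holds whenever $\mu<\|A\|^{-2}$. The descent problem can be solved, with $x^*$ also an exact fixed point, by*

$$O\Big(1+\frac{\mu\,(f(x^0)-f_{\min})}{\eta L^2}\Big)\tag{3.1}$$

*polynomial-time calls of the algorithm of Theorem 3.4.*

*If $\lambda:=\lambda_{\min}(A^TA)>0$ and $x^0$ is the nonnegative least squares solution, the number of calls is $O\big(n\eta^{-1}(\mu\lambda)^{-p/(2-p)}\big)$, independently of $b$, $\nu$ and $\varepsilon$. The implied constants depend only on $p$.*

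*Proof* Fix a rational $\Delta$ between $\eta p^2L^2/(8\mu)$ and $\eta p^2L^2/(4\mu)$. We claim that if a local minimizer $x$ is not a fixed point, then replacing one coordinate by $0$ or $L$ lowers $f$ by at least $\Delta$.

Let $z=x+\mu A^T(b-Ax)$. Each positive $x_i$ is stationary for its scalar thresholding problem. So some $i$ satisfies either $x_i=0$ and $z_i>t^*$, or $0<x_i<L$.

In the first case, the identity $2t^*L=L^2+\nu\mu L^p$ gives

$$f(x+Le_i)-f(x)=|a_i|^2L^2-2Lz_i/\mu+\nu L^p\le-\eta L^2/\mu.$$

In the second case, stationarity and $\nu(1-p)x_i^{p-2}>1/\mu$ give

$$f(x-x_ie_i)-f(x)=|a_i|^2x_i^2-\nu(1-p)x_i^p\le-\eta x_i^2/\mu.$$

As in [9], the second order condition bounds $x_i$ from below. It reads $\nu p(1-p)x_i^{p-2}\le2|a_i|^2\le2/\mu$, so $x_i/L\ge(x_i/L)^{2-p}\ge p/2$. This proves the claim.

Now call Theorem 3.4 with tolerance at most $\min\{\varepsilon,\Delta/8\}$. Form $2n$ nonnegative candidates by replacing one coordinate of the output by $0$ or $L$ and rounding to a fixed grid. Evaluate $f$ approximately at the output and at the candidates. By Hölder continuity, polynomially many digits make each computed value accurate to $\Delta/16$, both for the point used and for the corresponding exact point formed from $x^*$.

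If no candidate shows a computed decrease of at least $\Delta/2$, then every exact decrease is less than $\Delta$. By the claim, $x^*$ is a fixed point, and we stop. Otherwise restart from such a candidate. Its value is at most $f(x^*)-3\Delta/8$, which is at least $\Delta/4$ below the previous starting value. This proves (3.1).

For the last assertion, $x^0$ is computable in polynomial time [19]. For $x\ge0$ and $v=x-x^0$, its optimality gives $|Ax-b|^2\ge|Ax^0-b|^2+\lambda|v|^2$. By subadditivity of $t^p$,

$$f(x^0)-f(x)\le\sum_i\big(\nu|v_i|^p-\lambda v_i^2\big)\le n\nu(\nu/\lambda)^{p/(2-p)}.$$

Substituting this and the value of $L$ into (3.1) gives the stated bound. □

We return to (1.1). The algorithm extends as long as minimality is required only within a face.

**Theorem 3.6** *Fix a rational $p\in(0,1)$. Given rational data for (1.1), $X^0\succeq0$ and $\varepsilon\in(0,1)$, one can compute in polynomial time a rational subspace $S$ and a matrix $\hat X$ with the following property. The face minimizer $X^*$ with range $S$ exists, $\|\hat X-X^*\|_F\le\varepsilon$, and $f(X^*)\le f(X^0)+\varepsilon$.*

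*Proof* Since $\operatorname{tr}X^p\ge\|X\|_F^p$, the set $\{X\succeq0:f(X)\le f(X^0)+2\}$ lies in a ball whose radius $R$ has polynomial length. Weyl's inequality gives $|\Phi(X)-\Phi(Y)|\le n\|X-Y\|^p$ on the cone. Put $\varepsilon'=\varepsilon/(2n+2)$. Choose $\delta>0$ of polynomial length so that a feasible move of operator norm $5\delta$ from this ball changes $f$ by at most $\varepsilon'$.

Maintain a rational $n\times m$ matrix $U$ with orthonormal columns and a rational $Z\in\mathbb S^m_+$. Start with $U=I$ and $Z=X^0$. If $m=0$, return zero. Otherwise apply Proposition 2.5, with tolerances $\delta$ and $\varepsilon'$, to $Z\mapsto f(UZU^T)$, using the upper triangular entries as coordinates. In case (b), stop with $S=\operatorname{range}U$.

In case (a), with output $\hat Z$, compute a rational unit vector $u$ with $|\hat Zu|\le2\delta$. It is obtained by rounding an approximate eigenvector in stereographic coordinates. A Householder reflection gives a rational matrix $V$ whose columns form an orthonormal basis of $u^\perp$. Then

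$$\|\hat Z-VV^T\hat ZVV^T\|\le2|\hat Zu|\le4\delta.$$

Round $V^T\hat ZV$ and add a small multiple of the identity, obtaining a positive semidefinite matrix within $\delta$ of it. Take this as the new $Z$, and replace $U$ by $UV$.

Each nonfinal round lowers $m$ by one and raises $f$ by at most $2\varepsilon'$. The lengths of $V$ and of the new $Z$ are polynomial in $n$ and $\log(R/\delta)$. The product $U$ of at most $n$ such matrices $V$ also has polynomial length. □

The last theorem shows that, unless $\mathrm P=\mathrm{NP}$, "face minimizer" cannot be replaced by "local minimizer".

**Theorem 3.7** *Fix a rational $p\in(0,1)$ and let $\nu=1$. For instances of (1.1) that have a nonzero local minimizer, it is NP-hard to compute a matrix within Frobenius distance $p(1-p)/12$ of any such minimizer. The descent problem for (1.1) is NP-hard even for the constant $\varepsilon=p(1-p)/12$.*

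*Proof* Take $\mathcal G$, $N$, $k$ and $W$ from Lemma 2.4. Let $n=N+1$, and index rows and columns by $0,\dots,N$. Put $w_{ij}=W_{ij}+2$ for $i,j\ge1$, and $w_{ij}=2$ if $i=0$ or $j=0$. These weights are integers in $[0,2n]$. Define

$$c=\Big\lceil\frac{4n}{1-p}\Big\rceil,\qquad\gamma=\frac{p(1-p)}{4nc},\qquad\Psi(X)=\sum_{i,j}w_{ij}X_{ij}^2,$$

$$f(X)=(\operatorname{tr}X-c)^2+\gamma^2\Psi(X)+\operatorname{tr}X^p.\tag{3.2}$$

This is an instance of (1.1) of polynomial size. Its measurements are $\operatorname{tr}X$ and $w_{ij}$ copies of each $\gamma X_{ij}$.

For $X^0=ce_0e_0^T$ we have $f(X^0)\le1+c<f(0)-1$. Since $f$ is coercive, it has a nonzero global minimizer. Moreover, every local minimizer admissible for the descent problem from $X^0$ is nonzero.

Let $X\ne0$ be a local minimizer, and put $s=\operatorname{tr}X$. Differentiating $f(tX)$ at $t=1$ gives

$$2s(s-c)+2\gamma^2\Psi(X)+p\operatorname{tr}X^p=0,$$

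so $s<c$. Suppose $X$ has two positive eigenvalues, with orthonormal eigenvectors $u_1,u_2$. Both directions $\pm(u_1u_1^T-u_2u_2^T)$ are feasible and have trace zero. The second derivative of $f$ along them is at most

$$8n\gamma^2-2p(1-p)c^{-2}<0,$$

a contradiction. Thus $X=zz^T$ with $|z|^2=s$. The second order condition along the ray through $X$ gives $p(1-p)s^{p-2}\le2+4n\gamma^2\le4$. Hence $s\ge p(1-p)/4$.

Put $y_i=z_i^2$ for $1\le i\le N$. Then

$$\Psi(X)=2s^2+y^TWy,\qquad X_{00}=s-\mathbf 1^Ty.$$

Every $y'\ge0$ near $y$ with $\mathbf 1^Ty'\le s$ comes from a vector $z'$ near $z$ with $|z'|^2=s$, obtained by taking square roots and keeping the signs of $z$. So $y$ is a local minimizer of $y^TWy$ on $\{y\ge0:\mathbf 1^Ty\le s\}$. There are two cases.

- If $\alpha<k$, then by Lemma 2.4(i) shrinking a nonzero $y$ lowers the value. Hence $y=0$ and $X_{00}=s\ge p(1-p)/4$.
- If $\alpha\ge k$, then Lemma 2.4(ii) rules out $\mathbf 1^Ty<s$. Hence $X_{00}=0$.

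An approximation of the stated accuracy thus decides whether $\mathcal G$ has an independent set of size $k$. □

*Remark 3.2* In (3.2), the step size $\mu=1/(4n)$ satisfies $\mu\|\mathcal A\|^2\le1/2$. Zero is not a fixed point, because $\mu\mathcal A^*(B)=\mu cI$ and $\mu c\ge1/(1-p)>t^*$. It is therefore also NP-hard to locate a local minimizer of (1.1) that is a fixed point, with no condition on its value.

*Remark 3.3* Theorem 3.4 does not extend to all concave penalties, unless $\mathrm P=\mathrm{NP}$. Replace $\nu x_i^p$ in (1.2) by the Lipschitz minimax concave penalty [23], which equals $2x_i-x_i^2$ on $[0,1]$ and $1$ beyond. The integer matrix $4N^2I+W$ is diagonally dominant, so it equals $C^TC$ for a matrix $C$ with polynomially many rows of the form $e_i^T$ or $(e_i\pm e_j)^T$. With $A=C/(2N)$ and $b=A(A^TA)^{-1}\mathbf 1$, the objective is

$$|b|^2+\frac{x^TWx}{4N^2}+\sum_i\max\{x_i-1,0\}^2,\qquad x\ge0.$$

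If $\alpha<k$, shrinking any nonzero $x$ lowers the value, so zero is the only local minimizer. If $\alpha\ge k$, Lemma 2.4(ii) shows that every local minimizer has a coordinate at least $1$. For this penalty, locating any local minimizer within distance $1/3$ is thus NP-hard.

## 4 Concluding remarks

Two features of $x^p$ make descent tractable in the vector case. Its negative fourth derivative leaves at most one local minimizer on each face and turns an invalid cut into a move to a smaller face. Its infinite slope at zero ensures that a minimizer on a polyhedral face is a local minimizer of the whole problem. The first feature survives on the positive semidefinite cone. The second is no longer enough there, because the range can rotate without creating a new eigenvalue, and Theorem 3.7 encodes an NP-hard problem in this rotation.

Our algorithm is meant to establish a complexity bound, and it need not return the limit of the thresholding iteration. The restart bound (3.1) is independent of the accuracy, but it is not polynomial in the input length for arbitrary data. It would be useful to have a Newton-type method with the guarantee of Theorem 3.4, and to identify operators $\mathcal A$ for which descent remains polynomial on the whole cone.
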